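\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,enumitem}
\usepackage[hidelinks]{hyperref}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\bm A}\newcommand{\bB}{\bm B}\newcommand{\bD}{\bm D}
\newcommand{\bG}{\bm G}\newcommand{\bH}{\bm H}\newcommand{\bI}{\bm I}
\newcommand{\bX}{\bm X}\newcommand{\bZ}{\bm Z}\newcommand{\bW}{\bm W}
\newcommand{\bO}{\bm\Omega}\newcommand{\bGa}{\bm\Gamma}
\newcommand{\bb}{\bm b}\newcommand{\bg}{\bm g}\newcommand{\bt}{\bm t}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}\newcommand{\bmu}{\bm\mu}
\newcommand{\cK}{\mathcal K}\newcommand{\cU}{\mathcal U}\newcommand{\cL}{\mathcal L}

\title{\bf Sharp thresholds for false selection by contaminated rows in multivariate-$t$ regression under horseshoe+ priors}
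\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multivariate $t$ likelihood is a standard protection against bad observations, and its robustness is usually judged by sending an outlier to infinity in fixed dimension. We ask how many contaminated rows it takes to change which coefficients and edges are selected when the number $q$ of responses grows with the sample size $n$. We study the exact posterior under horseshoe+ priors on the coefficient and precision matrices, with half-Cauchy global scales, for a fixed finite signal and a nearly orthogonal design with $n^{o(1)}$ predictors. The probability that $m$ rows can alter the selected graph follows an explicit Gumbel law, with a transition at $mq=(n/\log q)^{1/2}\log\log q$. This lies below the breakdown threshold $mq\approx n$ by a factor of about $\sqrt n$. An edge named in advance can be forged once $mq$ passes $4(n\log q)^{1/2}$. When $q=n^\gamma$ with $1/2<\gamma<1$, a single row forges almost all edges of a prescribed clique on $q/(2n\log n)^{1/2}$ responses. These constants are sharp, and there are corresponding thresholds for false coefficients. Rows with bounded residual norm suffice, although a bounded number of such rows leaves selection in the Gaussian model intact.
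\end{abstract}

\section{Introduction}

Consider $q$ responses regressed on $p$ predictors,
\begin{equation}\label{eq:model}
\by_i=\bB^\top\bx_i+\bm e_i,\qquad i=1,\dots,n,
\end{equation}
where the errors are multivariate $t$ with $\nu$ degrees of freedom and precision parameter $\bO$. \citet{arashi} gives $\bB$ and the off-diagonal part of $\bO$ horseshoe+ priors, and selects the entries whose marginal credible intervals exclude zero. That paper states two guarantees side by side. Selection is consistent as $n$ and $q$ grow (its Theorem~2), and for fixed $n$ and $q$ one outlying row has bounded influence (its Theorem~4). Do they hold together? In other words, does consistent selection survive one bad row, and if so, how many?

Earlier work treats robustness and selection separately. In fixed dimension, the scatter estimator based on the $t$ likelihood breaks down when a fraction of about $1/(\nu+q)$ of the rows is contaminated \citep{maronna,dt}. It is also classical that the influence function of such estimators grows with $q$ \citep{hampel}. For posteriors, \citet{gh} find the trace left by a diverging outlier when $q=1$, and \citet{his} obtain complete rejection by giving each coordinate its own scale. Closest to us is the revision of \citet{arashi} by \citet{as}. They show that if $m(\nu+q)<n+2$, each of $m$ outliers diverging in a direction $\bv$ leaves the factor $(\det\bO)^{1/2}(\bv^\top\bO\bv)^{-(\nu+q)/2}$ in the posterior, and they point out that this can create false edges. \citet{fd} had seen false edges under contamination in simulations. None of these results determines when a false edge is actually selected. The number of observations needed to reverse a decision is the resistance of \citet{ylvisaker}; see also \citet{ke}.

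On the selection side, the credible-interval rule for graphs comes from \citet{lcb}, and \citet{sagar} prove Frobenius contraction for the graphical horseshoe. The rate $\{q\log q/n\}^{1/2}$ is too coarse to detect one row, whose effect has order $q/n$. In the normal-means model, \citet{vdpa,vdpb} analyse the marginal likelihood of the horseshoe global scale and the fraction of erroneous credible intervals, with hyperpriors truncated away from zero and infinity.

\paragraph{Contributions.}
We answer the question for the posterior of \citet{arashi}, with its prior unchanged, under the conditions of Section~\ref{sec:theory}.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item We reduce the posterior, uniformly over the contamination, to that of a Gaussian sequence model in which the added rows shift the observations. The number of parameters may far exceed $n$.
\item We find the limiting probability that $m$ rows can alter either selected support. For $m=0$ this proves selection consistency. For $m=1$ the graph ceases to be stable at $q\sim(2n/\log n)^{1/2}\log\log n$.
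\item We find the sharp cost of forging a prescribed coefficient, a prescribed small graph, and any fraction of a large clique. For $q=n^\gamma$ with $1/2<\gamma<1$, one row can produce $(1-o(1))q^2/(4n\log n)$ false edges.
\item We show that the $t$ posterior can be misled by a single row that is harmless in the Gaussian model.
\end{enumerate}

Section~\ref{sec:prelim} sets notation, Section~\ref{sec:model} describes the model and the contamination, and Section~\ref{sec:theory} states the results. Section~\ref{sec:disc} discusses their scope. The proofs are in the appendix.

\section{Preliminaries and notation}\label{sec:prelim}

For vectors, $|\cdot|$ and $|\cdot|_1$ are the Euclidean and $\ell_1$ norms, and we abbreviate $[\bt]=|\bt|_1+|\bt|^2$. For matrices, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The $k$th coordinate vector is $\bm 1_k$, and $a\wedge b=\min(a,b)$. A standard $t_\nu$ vector can be written $\bg/\sqrt w$, with independent $\bg\sim\mathcal N_q(\bm0,\bI)$ and $w\sim\mathrm{Ga}(\nu/2,\nu/2)$.

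The horseshoe+ density $h$ \citep{bhadra} is that of the product of a standard normal and two standard half-Cauchy variables, all independent. We put $h_r(x)=h(x/r)/r$.

\section{Model, prior and contamination}\label{sec:model}

\subsection{Likelihood and joint horseshoe+ prior}

Fix $\nu>0$. A row $(\bx,\by)$ has likelihood proportional to
\[
(\det\bO)^{1/2}\{\nu+(\by-\bB^\top\bx)^\top\bO(\by-\bB^\top\bx)\}^{-\kappa/2},\qquad\kappa=\nu+q .
\]
For a fixed $\theta>0$, the joint prior density of $\bB$, $\bO$ and the global scales $\tau,\rho>0$ is proportional to
\begin{equation}\label{eq:prior}
\frac{1\{\bO\succ0\}}{(1+\tau^2)(1+\rho^2)}\prod_{j,k}h_\tau(\beta_{jk})\prod_{k<l}h_\rho(\omega_{kl})\prod_ke^{-\theta\omega_{kk}/2}.
\end{equation}

\subsection{Contamination and selection}

The $n$ clean rows follow \eqref{eq:model} with parameters $(\bB_0,\bO_0)$. A \emph{contamination} is a list of $m\ge0$ further rows in $[-L,L]^p\times\mathbb R^q$, where $L\ge1$ is fixed. It may depend on the clean rows. We write $\Pi$ for the posterior given all $n+m$ rows, and call $\bu=\bO_0^{1/2}(\by-\bB_0^\top\bx)$ the \emph{residual} of a row.

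Fix $\alpha\in(0,1)$. An entry is \emph{selected} if its equal-tailed $1-\alpha$ credible interval excludes zero, that is, if one of its two signs has posterior probability below $\alpha/2$. The rule of \citet{arashi} has $\alpha=1/2$. The selected coefficients and edges form the sets $\widehat S_B$ and $\widehat S_\Omega$. The true supports $S_B$ and $S_\Omega$ have sizes $s_B$ and $s_\Omega$.

\section{Theoretical results}\label{sec:theory}

We let $p$, $q$ and $m$ depend on $n$ and assume the following for some $c_0>0$.
\begin{itemize}[leftmargin=2.6em]
\item[(A1)] \emph{Dimensions.} $p=n^{o(1)}$, $q\ge n^{c_0}$ and $(m+1)q\le n^{1-c_0}$.
\item[(A2)] \emph{Design.} The clean design $\bX$ has entries in $[-L,L]$, and $\|n^{-1}\bX^\top\bX-\bI\|_2\le n^{-c_0}$.
\item[(A3)] \emph{Signal.} $\bB_0$ is a fixed $p_0\times q_0$ matrix padded with zeros, and $\bO_0=\diag(\bO_*,\bI_{q-q_0})$ for a fixed positive definite $\bO_*$.
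\end{itemize}
The two fixed matrices may have any pattern of zeros. We call the first $q_0$ responses \emph{active}. An entry of $\bB$ or an off-diagonal entry of $\bO$ is \emph{null} if its true value is zero, and \emph{free} if it involves no active response. There are $N_B=p(q-q_0)$ free coefficients and $N_\Omega=\binom{q-q_0}2$ free edges.

\subsection{Reduction to a sequence model}

Put $\bGa=(\bB-\bB_0)\bO_0^{1/2}$ and $\bH=\bO_0^{-1/2}\bO\bO_0^{-1/2}$. Write $\bH=\bD+\bA$, where $\bD$ is the diagonal of $\bH$ with its first $q_0$ entries replaced by their average. We treat $\bD$ as a nuisance parameter. Let $\bt$ list the numbers $\sqrt n\,\Gamma_{jk}$, the numbers $\sqrt nA_{kl}$ for $k<l$, and $q_0-1$ linear coordinates of the diagonal of $\sqrt n\bA$, chosen so that
\[
|\bt|^2=n\|\bGa\|_F^2+\tfrac n2\|\bA\|_F^2 .
\]
A null entry multiplied by $\sqrt n$ is a linear function $\xi_j$ of $\bt$ alone, because $\bO_0^{1/2}\bD\bO_0^{1/2}$ has the zeros of $\bO_0$. For a free entry, $\xi_j=t_j$.

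The \emph{shift} $\bb(\bx,\bu)$ of a row is its score, defined by $\langle\bb(\bx,\bu),\bt\rangle=\kappa(\bx^\top\bGa\bu-\frac12\bu^\top\bA\bu)/(\nu+|\bu|^2)$. Its coefficient and edge coordinates are, respectively,
\begin{equation}\label{eq:shift}
\frac{\kappa}{\sqrt n}\,\frac{x_ju_k}{\nu+|\bu|^2}
\qquad\text{and}\qquad
-\frac{\kappa}{\sqrt n}\,\frac{u_ku_l}{\nu+|\bu|^2}.
\end{equation}
A contamination has shift $\bb=\sum_i\bb(\bx_i,\bu_i)$ and \emph{size} $\sum_i|\bb(\bx_i,\bu_i)|$, the sums running over its rows. The size is always $O(mq\sqrt{p/n})$.

Let $r_B=\sqrt n\,\tau$ and $r_\Omega=\sqrt n\,\rho$. For each family $F\in\{B,\Omega\}$, let $\varpi_F$ be the probability density proportional to $(1+r^2/n)^{-1}\prod_\vartheta h_{r/\sqrt n}(\vartheta)$, where $\vartheta$ runs over the $s_F$ true nonzero values. Given a vector $\bZ$, define a law $\Pi^*$ for $(\bt,r_B,r_\Omega)$ by
\begin{equation}\label{eq:ideal}
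d\Pi^*\propto e^{\langle\bZ+\bb,\bt\rangle-|\bt|^2/2}\,d\pi_*,\qquad
d\pi_*\propto\prod_F\Big\{\varpi_F(r_F)\prod_{j\text{ null in }F}h_{r_F}(\xi_j)\Big\}\,d\bt\,dr_B\,dr_\Omega .
\end{equation}

\begin{theorem}[Uniform reduction]\label{thm:red}
Assume \textnormal{(A1)--(A3)}. There are $c>0$ and a random vector $\bZ$, not depending on the contamination, with the following properties. The $\bGa$-coordinates of $\bZ$ are i.i.d.\ $\mathcal N(0,1)$, so are its off-diagonal $\bA$-coordinates, and the other $q_0-1$ coordinates are $O_P(1)$. For $0\le R_n\le n^{(1-c_0)/2}$ put
\[
M_n=(1+R_n)^2(\log n)^{14},\qquad
\cK=\{[\bt]\le M_n,\ N_F(r_F\wedge1)\le M_n\text{ for both }F\}.
\]
Then, uniformly over contaminations of size at most $R_n$ and Borel sets $E$,
\[
\Pi^*(\cK)=1-o_P(1),\qquad \Pi(E)\le\exp(n^{-c}M_n)\,\Pi^*(E\cap\cK)+o_P(1).
\]
In particular, if $R_n=n^{o(1)}$, the two laws of $(\bt,r_B,r_\Omega)$ merge in total variation.
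\end{theorem}

\subsection{Stability of selection}

\begin{theorem}[Gumbel law for resistance]\label{thm:gumbel}
Assume \textnormal{(A1)--(A3)} and put
\[
\Lambda_\Omega=\frac{\exp\{mq\sqrt{(\log q)/n}\}}{4\log q},\qquad
\Lambda_B=\frac{\exp\{mqL\sqrt{\log(pq)/(2\nu n)}\}}{2\log(pq)} .
\]
Then, for $F\in\{B,\Omega\}$,
\[
P\big(\widehat S_F=S_F\text{ for every contamination by $m$ rows}\big)
=\exp\Big\{-\frac{\alpha}{1-\alpha}(s_F+1)\Lambda_F\Big\}+o(1).
\]
\end{theorem}

Graph selection is therefore consistent against $m$ arbitrary rows if and only if
\[
mq\sqrt{(\log q)/n}-\log\log q\longrightarrow-\infty .
\]
Replacing $50\%$ intervals by $99\%$ intervals does not change this condition. At the transition the added rows move each score by a \emph{vanishing} fraction of its standard error. This suffices because the posterior of the global scale places the selection cut-off only just above the largest noise score.

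\subsection{Forging a prescribed pattern}

The attack in Theorem~\ref{thm:gumbel} chooses its target after seeing the data. Now let the target be named in advance. For a graph $G$ define
\[
\mathfrak c(G)=\min\Big\{\sum_kz_k:\ z_k\ge0,\ z_kz_l\ge1\text{ for every edge }kl\text{ of }G\Big\}.
\]
This equals $k$ for a clique on $k$ vertices and $2\sqrt d$ for a star with $d$ edges.

\begin{theorem}[Cost of a small pattern]\label{thm:small}
Assume \textnormal{(A1)--(A3)} and fix $\eta\in(0,1)$. Let the target be deterministic and either
\begin{enumerate}[label=(\alph*)]
\item a nonempty graph $G$ of $n^{o(1)}$ free edges, with $\Theta_n=2\mathfrak c(G)\sqrt{n\log q}$; or
\item one free coefficient, with $\Theta_n=L^{-1}\sqrt{8\nu n\log q}$.
\end{enumerate}
If $mq\ge(1+\eta)\Theta_n$, then $m$ copies of one deterministic row with $|\bu|=O(1)$ cause the whole target to be selected with probability tending to one. If $mq\le(1-\eta)\Theta_n$, then with probability tending to one no contamination does so.
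\end{theorem}

For one row and one edge the threshold is $q\sim(8n\log n)^{1/2}$. The proof also covers a diverging outlier. Suppose $(1+\eta)(8n\log n)^{1/2}\le q\le n^{1/2+o(1)}$. Then, with probability tending to one, a row with response $\by^\circ+a(\bm1_k+\bm1_l)$ forges the free edge $kl$ for all large $a$. This happens although its weight $\kappa/(\nu+|\bu|^2)$ tends to zero.

\begin{theorem}[Large cliques]\label{thm:clique}
Assume \textnormal{(A1)--(A3)}. Fix a set of $k_n$ inactive responses, where $k_n\to\infty$ and $k_n\le qn^{-c_0}$, and suppose that
\[
\frac{mq}{2k_n\sqrt{n\log(q/k_n)}}\longrightarrow\lambda\in(0,\infty).
\]
The maximum, over all contaminations, of the fraction of the $\binom{k_n}2$ edges within this set that are selected converges in probability to $\lambda^2\wedge1$. Deterministic contaminations attain this limit.
\end{theorem}

With $m=1$, $q=n^\gamma$ and $k_n\sim q/(2n\log n)^{1/2}$ we have $\lambda=1$. This gives the $(1-o(1))q^2/(4n\log n)$ false edges announced above.

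\subsection{Comparison with Gaussian errors}

\begin{theorem}[Bounded rows in the Gaussian model]\label{thm:gauss}
Assume \textnormal{(A1)--(A3)}, but let the errors and the likelihood both be Gaussian. Let $m\le\sqrt n/\log n$ and fix $K$. With probability tending to one, $\widehat S_B=S_B$ and $\widehat S_\Omega=S_\Omega$ for every contamination whose residuals satisfy $|\bu|\le K$.
\end{theorem}

The difference comes from the weight $\kappa/(\nu+|\bu|^2)$. A clean residual has squared length of order $q$, so a row lying unusually \emph{close} to the regression surface receives weight of order $q$. By \eqref{eq:shift}, the most harmful residual for a coefficient has length $\sqrt\nu$. Sending an observation to infinity cannot reveal this.

\section{Discussion}\label{sec:disc}

For selection under the multivariate $t$, the relevant amount of contamination is $mq$, and the critical scale is $\sqrt n$ up to logarithms. The failure concerns credible intervals. The posterior stays consistent in spectral norm throughout (A1), by Lemma~\ref{lem:loc}, so signals of fixed size could still be recovered by thresholding their magnitudes.

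The constants rely on a finite signal, a nearly orthogonal design and known $\nu$. We do not treat a growing true graph or polynomially many predictors. The results are asymptotic, and the iterated logarithm in Theorem~\ref{thm:gumbel} suggests slow convergence.

Changing the tails seems unlikely to protect the graph. For a regular elliptical density proportional to $\phi(d)$, with $d=\bm e^\top\bO\bm e$, the weight $w(d)=-2\phi'(d)/\phi(d)$ satisfies $E\{d\,w(d)\}=q$. Hence some row always shifts an edge score by at least $q/(2\sqrt n)$. Likewise, the rejection theorem for the decoupled model of \citet{as} concerns diverging rows, and does not apply to the bounded rows of Theorem~\ref{thm:small}. We have not proved analogues of our theorems for these other posteriors.

\appendix
\section*{Appendix: proofs}

The positive constants $c,C$ may change from line to line. All $o_P$ and $O_P$ terms are uniform over the contaminations under consideration, and ``with high probability'' means with probability tending to one.

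\section{Estimates for the horseshoe+ prior}

Define $\bar\psi(y)=e^{y^2/2}/(1+y^2)$ and
\[
f(y,r)=\int e^{yt-t^2/2}h_r(t)\,dt,\qquad
\psi(y)=\int\frac{\cosh(yt)e^{-t^2/2}-1}{t^2}\,dt .
\]
Splitting the integral at $|t|=1$ gives
\begin{equation}\label{eq:abs}
\int\frac{|\cosh(yt)e^{-t^2/2}-1|}{t^2}\,(1+|\log|t||)^i\,dt\le C\bar\psi(y)\log^i(2+|y|),\qquad i=0,1 .
\end{equation}
For $Z\sim\mathcal N(0,1)$ we have $E\bar\psi(Z)<\infty$, so Fubini's theorem gives $E\psi(Z)=0$. The function $\psi$ is even and $\psi''(y)=\sqrt{2\pi}e^{y^2/2}$. Hence $\psi$ increases with $|y|$, and
\begin{equation}\label{eq:psi}
\psi(y)\sim\sqrt{2\pi}\,e^{y^2/2}/y^2\quad(|y|\to\infty),\qquad
|\psi'(y)|+|\bar\psi'(y)|\le C(1+|y|)\bar\psi(y).
\end{equation}

\begin{lemma}\label{lem:prior}
Let $\xi$ have density $h_r$, where $r\le1/2$.
\begin{enumerate}[label=(\alph*)]
\item On $(0,\infty)$, $h$ decreases and $x^2h(x)$ increases. Moreover $x^2h(x)=c_h\log^+x+O(1)$ for some $c_h>0$.
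\item $E(|\xi|\wedge1)\le Cr\log^2(1/r)$, and $P(|\xi|\ge x)\ge cr/x$ for $x\ge1$.
\item With $\bar r=c_hr\log(1/r)$, we have $f(y,r)=1+\bar r\psi(y)+O\{r\bar\psi(y)\log(2+|y|)\}$. Also $f(y,r)\ge cr\bar\psi(y)$.
\item Under the density proportional to $e^{yt-t^2/2}h_r(t)$, the sign opposite to that of $y$ has probability $\iota/\{2f(y,r)\}$, where $0\le1-\iota\le C(1+|y|)r\log^2(1/r)$.
\item For bounded $a>0$, small $r$, any $r'\le r$ and any $y$,
\[
\int e^{yt-at^2/2}h_{r'}(t)\,dt\le\{1+Cr\log^2(1/r)\}\int e^{yt-at^2/2}h_r(t)\,dt .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The product of two half-Cauchy variables has density $H(z)/z^2$, where
\[
H(z)=\frac4{\pi^2}\frac{z^2\log z}{z^2-1}=\frac4{\pi^2}\log^+z+O(1)
\]
is increasing. We have $x^2h(x)=(2\pi)^{-1/2}\int_0^\infty se^{-s^2/2}H(x/s)\,ds$, and $h$ is a normal scale mixture. This gives (a), and (b) follows by integration.

By (a), $|t^2h_r(t)-\bar r|\le Cr(1+|\log|t||)$ for all $t\neq0$. Since $f-1=\int\{\cosh(yt)e^{-t^2/2}-1\}h_r(t)\,dt$, the expansion in (c) follows from \eqref{eq:abs}. For the lower bound take $y\ge0$ and integrate $h_r(t)\ge h(1)r/t^2$ over $[y+1,y+2]$. In (d), $\iota=Ee^{-|y\xi|-\xi^2/2}$, and (b) applies.

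For (e), let $\sigma$ be the conditional standard deviation of $\xi$. The integral on the right is
\[
E\big[(1+a\sigma^2)^{-1/2}\exp\{y^2\sigma^2/(2+2a\sigma^2)\}\big].
\]
The density of $\log(\sigma/r)$ is a convolution of two hyperbolic secant densities, so it is log-concave. Thus $\sigma$ has monotone likelihood ratio in $r$, also after reweighting by $(1+a\sigma^2)^{-1/2}$. The exponential increases with $\sigma$, so the integral divided by its value at $y=0$ increases with $r$. By (b), the value at $y=0$ lies in $[1-Cr\log^2(1/r),1]$.
\end{proof}

Part (a) also shows that, uniformly in $r\le1$,
\begin{equation}\label{eq:hyper}
\varpi_F(r)=(1+o(1))\,c_n\{r\log(\sqrt n/r)\}^{s_F},\qquad c_n\asymp n^{-(s_F+1)/2}.
\end{equation}

\section{Proof of Theorem~\ref{thm:red}}

Let $\epsilon_n=n^{-c_0/4}$ and $\cU=\{\|\bD-\bI\|_2\le\epsilon_n\}\times\{\|\bA\|_2\le\epsilon_n,\ \|\bGa\|_2\le\epsilon_n\}$. We localise the posterior to $\cU$, expand the likelihood there, and then control the global scales.

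\subsection{Localisation}

\begin{lemma}\label{lem:loc}
$\Pi(\cU^c)=o_P(1)$ uniformly over all contaminations. In particular, with high probability every true nonzero entry is selected under every contamination.
\end{lemma}

\begin{proof}
We use the prior-mass and testing scheme of \citet{ggv}. Let $\Pi_0$ be the probability law obtained from \eqref{eq:prior} by dropping the indicator, and set the likelihood to zero when $\bO\not\succ0$. Put $d=\max\{\|\log\bH\|_2,\log(1+\|\bGa\|_2)\}$. Outside $\cU$ we have $d\ge\epsilon_n/4$.

\emph{Step 1: denominator and added rows.} The map $\bu\mapsto\log(\nu+|\bu|^2)$ is Lipschitz. So if all entries of $(\bB,\bO)$ are within $n^{-10}$ of the truth, the log-likelihood ratio is at least $-1$, whatever the data. Restricting $\tau$ and $\rho$ to $[n^{-20},2n^{-20}]$ shows that this set has $\Pi_0$-mass at least $e^{-Cq\log n}$.

Since $\nu+|\bu|^2\le2(1+|\bmu|^2/\nu)(\nu+|\bu-\bmu|^2)$ for all $\bmu$, the likelihood ratio of the added rows is at most $\exp\{Cmq(d+\log n)\}$ at every parameter.

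\emph{Step 2: one test.} Let $\zeta$ be a univariate $t_\nu$ variable. Let $\mathcal G$ be the event that
\[
\#\{i\in S:\bv^\top\bu_i\in I\}\ge|S|\,P(\zeta\in I)-\sqrt{nq}\log n
\]
for all unit vectors $\bv$, all intervals $I$, and all sets $S=\{i\le n:\bx_i^\top\bm\gamma\ge z\}$. There are at most $(n+1)^{p+1}$ such sets, and slabs in $\mathbb R^q$ have Vapnik--Chervonenkis dimension $O(q)$. The Vapnik--Chervonenkis inequality bounds the true probability of $\mathcal G^c$ by $n^{Cq}e^{-cq\log^2n}\to0$.

Now fix a parameter with $d\ge\epsilon_n/4$. Under it, $\bv^\top\bu_i$ is distributed as $\bx_i^\top\bm\gamma+\sigma\zeta$, where $\bm\gamma=\bGa\bv$ and $\sigma^2=\bv^\top\bH^{-1}\bv$. Put $z=\log(1+|\bm\gamma|/\sigma)$ and $d'=\max(|\log\sigma|,z)$. Taking for $\bv$ an extreme eigenvector of $\bH$ or a top singular vector of $\bGa$ gives $d'\ge d/2$. There are three cases.
\begin{itemize}
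\item Suppose $z\ge d'/(2L\sqrt p)$. By (A2), at least $n/(4L^2p)$ indices have $|\bx_i^\top\bm\gamma|\ge|\bm\gamma|/2$. After possibly changing the sign of $\bv$, half of them lie in $S=\{i:\bx_i^\top\bm\gamma\ge|\bm\gamma|/2\}$. For $i\in S$, the interval $I=(-\infty,0]$ has probability at most $P\{\zeta\le-(e^z-1)/2\}$.
\item Suppose the first case fails and $\sigma=e^{d'}$. For every $i$, the interval $I=[-1,1]$ has probability at most $P(|\zeta|\le e^{-d'})$.
\item Suppose the first case fails and $\sigma=e^{-d'}$. Then $|\bx_i^\top\bm\gamma|/\sigma\le L\sqrt p\,(e^z-1)\le e^{d'/2}-1$. For every $i$, the interval $I=(1,\infty)$ has probability at most $P(\zeta>e^{d'/2})$.
\end{itemize}
In each case there is an admissible $S$ with $|S|\ge cn/p$ on which $\bv^\top\bu_i\in I$ has probability at most $P(\zeta\in I)e^{-cd/\sqrt p}$. The relative slack in $\mathcal G$ is at most $n^{-c_0/2+o(1)}$, which is $o\{(d/\sqrt p)\wedge1\}$.

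A sum of independent indicators with mean at most $\mu e^{-x}$, $x>0$, reaches $\mu$ with probability at most $\exp\{-\mu(x-1+e^{-x})\}$, by Chernoff's bound. So under the fixed parameter $\mathcal G$ has probability at most $\exp\{-cnp^{-2}(d^2\wedge d)\}$.

\emph{Step 3: conclusion.} By Step~1 and Fubini's theorem, the expectation of $1_{\mathcal G}$ times the supremum of $\Pi(\cU^c)$ over contaminations is at most
\[
\sup_{d\ge\epsilon_n/4}\exp\{C(m+1)q(d+\log n)-cnp^{-2}(d^2\wedge d)\}.
\]
This tends to zero by (A1). On $\cU$ every entry is within $O(\epsilon_n)$ of its true value, which gives the last assertion.
\end{proof}

\subsection{Expansion of the likelihood}

\begin{lemma}\label{lem:exp}
Let $\ell(\bD,\bt)$ be the log-likelihood of all rows. There is a vector $\bZ$ distributed as in Theorem~\ref{thm:red} such that, with high probability, on all of $\cU$ and for every contamination of size at most $R_n$,
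\[
\big|\ell(\bD,\bt)-\ell(\bD,\bm0)-\langle\bZ+\bb,\bt\rangle+\tfrac12|\bt|^2\big|\le n^{-c}(R_n^2+[\bt]).
\]
\end{lemma}

\begin{proof}
Write the clean residuals as $\bu_i=\bg_i/\sqrt{w_i}$. Let $\bG$ have rows $\bg_i^\top$, and let $\bW=\diag(w_i)$. With high probability,
\[
\max|g_{ik}|\le\log n,\quad \max w_i\le\log^2n,\quad \max\big||\bg_i|^2-q\big|\le\sqrt q\log n,
\]
and also $\|\bG\|_2\le2\sqrt n$ and $\|n^{-1}\bX^\top\bW\bX-\bI\|_2\le n^{-c}$.

\emph{Step 1: determinant and added rows.} Since $\tr(\bD^{-1}\bA)=0$, the determinants contribute $-(1+O(n^{-c}))\,n\|\bA\|_F^2/4$.

Along the segment from $\bm0$ to $\bt$, the remaining term of an added row has second derivative at most $C\kappa(\|\bA\|_2^2+|\bGa^\top\bx|^2)$ in modulus, uniformly in $\bu$. These bounds sum to $O(mqp|\bt|^2/n)$. The first derivative at $\bm0$ is
\[
\kappa(\bx^\top\bGa\bD\bu-\tfrac12\bu^\top\bA\bu)/(\nu+\bu^\top\bD\bu).
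\]
Its coefficients are those of $\bb(\bx,\bu)$ multiplied by $1+O(\epsilon_n)$. So the added rows contribute $\langle\bb,\bt\rangle+O(\epsilon_nR_n|\bt|+n^{-c}|\bt|^2)$.

\emph{Step 2: quadratic terms of the clean rows.} Put $\bmu_i=\sqrt{w_i}\,\bGa^\top\bx_i$ and
\[
W_i(\bD)=\frac{\kappa}{\nu w_i+\bg_i^\top\bD\bg_i}=1+O(n^{-c}),\qquad
\Delta_i=\bg_i^\top\bA\bg_i-2\bg_i^\top\bH\bmu_i+\bmu_i^\top\bH\bmu_i .
\]
On $\cU$ we have $|\bmu_i|\le1$ and $\Delta_i=o(q)$. Row $i$ therefore contributes
\[
-\tfrac\kappa2\log\{1+W_i(\bD)\Delta_i/\kappa\}=-\tfrac12W_i(\bD)\Delta_i+O(\Delta_i^2/q).
\]

We use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp} in the following form. Take independent positive semidefinite matrices of dimension $k$ and norm at most $K$, whose expected sum has norm at most $\mu$. Then their sum has norm above $x\ge\mu$ with probability at most $k(e\mu/x)^{x/K}$.

Apply this to the quadratic forms $\bA\mapsto(\bg_i^\top\bA\bg_i-\tr\bA)^21\{|\bg_i|^2\le2q\}$ on symmetric matrices, with $k\le q^2$, $K=5q^2$ and $\mu=2n$. With high probability, for all traceless $\bA$,
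\[
\sum_i(\bg_i^\top\bA\bg_i)^2\le C(n+q^2\log n)\|\bA\|_F^2 .
\]
(Bounds of this kind underlie the analysis of Tyler's estimator by \citealp{fm}.) Furthermore,
\[
\sum_i(\bg_i^\top\bH\bmu_i)^2\le n^{o(1)}\|\bGa\bH\bG^\top\|_F^2\le n^{1+o(1)}\|\bGa\|_F^2,\qquad
\sum_i|\bmu_i|^2=(1+O(n^{-c}))\,n\|\bGa\|_F^2 .
\]
Hence $\sum_i\Delta_i^2/q\le n^{-c}|\bt|^2$, and the terms $\bmu_i^\top\bH\bmu_i$ contribute $-(1+O(n^{-c}))\,n\|\bGa\|_F^2/2$. What remains is
\begin{equation}\label{eq:lin}
\sum_iW_i(\bD)\big(\bg_i^\top\bD\bmu_i-\tfrac12\bg_i^\top\bA\bg_i\big)+\sum_iW_i(\bD)\,\bg_i^\top\bA\bmu_i .
\end{equation}

\emph{Step 3: removing the weights.} Define $\varphi_{ij}$ by $\bg_i^\top\bmu_i-\frac12\bg_i^\top\bA\bg_i=n^{-1/2}\sum_j\varphi_{ij}t_j$. We claim that with high probability
\begin{equation}\label{eq:weights}
\sup_{\|\bD-\bI\|_2\le\epsilon_n}\ \max_j\Big|n^{-1/2}\sum_i\{W_i(\bD)-1\}\varphi_{ij}\Big|\le n^{-c}.
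\end{equation}
Condition on the $w_i$, on $s_{i0}=\sum_{k\le q_0}g_{ik}^2$, and on $s_{ik}=g_{ik}^2$ for $k>q_0$. This fixes every $W_i(\bD)$. By rotation and sign symmetry, the $\varphi_{ij}$ remain centred and independent over $i$.

Let $d_0$ and $d_k$, $k>q_0$, be the diagonal values of $\bD$, and put $\pi_{ik}=s_{ik}/(\nu w_i+|\bg_i|^2)$. Then
\[
W_i(\bD)=W_i(\bI)\sum_{v\ge0}\Big\{\sum_k(1-d_k)\pi_{ik}\Big\}^v .
\]
On a high-probability event for the conditioning variables, $|\varphi_{ij}|\le P_n$, $\pi_{ik}\le P_n/q$ and $|W_i(\bI)-1|\le P_n/\sqrt q$, where $P_n$ is a power of $\log n$. Hoeffding's inequality and a union bound give, simultaneously for all $j$, $v\ge1$ and $k_1,\dots,k_v$,
\[
\Big|n^{-1/2}\sum_i\varphi_{ij}W_i(\bI)\pi_{ik_1}\cdots\pi_{ik_v}\Big|\le2P_n(P_n/q)^v\,v\log n .
\]
In the same way, $|n^{-1/2}\sum_i\varphi_{ij}\{W_i(\bI)-1\}|\le P_n^2q^{-1/2}\log n$. There are at most $q^v$ index sequences of length $v$, and $\sum_{v\ge1}v(\epsilon_nP_n)^v=O(\epsilon_nP_n)$. This proves \eqref{eq:weights}.

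\emph{Step 4: exact normal coordinates.} The $\bGa$-coordinates of $n^{-1/2}\sum_i\varphi_{ij}$ are the entries of $n^{-1/2}\bX^\top\bW^{1/2}\bG$. Take for $\bZ$ the entries of $(\bX^\top\bW\bX)^{-1/2}\bX^\top\bW^{1/2}\bG$, which are i.i.d.\ standard normal.

For the edges, use Bartlett's decomposition $\bG^\top\bG=\bm U^\top\bm U$ \citep[Theorem~3.2.14]{muirhead}. Here $\bm U$ is upper triangular with independent entries, $U_{kl}\sim\mathcal N(0,1)$ for $k<l$, and $U_{kk}^2\sim\chi^2_{n-k+1}$. With high probability, uniformly in $k<l$,
\[
n^{-1/2}\sum_ig_{ik}g_{il}=n^{-1/2}\Big(U_{kk}U_{kl}+\sum_{j<k}U_{jk}U_{jl}\Big)=U_{kl}+O\big(n^{o(1)}\sqrt{q/n}\big).
\]
Take $Z_{kl}=-U_{kl}$. For the last $q_0-1$ coordinates take $Z_j=n^{-1/2}\sum_i\varphi_{ij}$.

With high probability, $\max|Z_j|\le\log n$ and $\max_j|n^{-1/2}\sum_i\varphi_{ij}-Z_j|\le n^{-c}$. By \eqref{eq:weights}, the first sum in \eqref{eq:lin} is then $\langle\bZ,\bt\rangle+O(n^{-c}|\bt|_1)$. The same bounds show that the entries of $\sum_iW_i(\bD)\sqrt{w_i}\,\bx_i\bg_i^\top$ are $O(\sqrt n\log n)$. So the second sum is at most $C\sqrt{npq}\,\log n\,\|\bA\|_F\|\bGa\|_F\le n^{-c}|\bt|^2$ in modulus.
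\end{proof}

\subsection{The global scales and completion of the proof}\label{app:scales}

\emph{Step 1: structure of the prior.} By Lemma~\ref{lem:prior}(a), replacing the nonnull entries in \eqref{eq:prior} by their true values changes the prior on $\cU$ by a factor $1+O(\epsilon_n)$, uniformly in $\tau$ and $\rho$. Also $\tr\bO$ is a function of $\bD$ plus $O(\epsilon_n)$. Since $\cU$ is a product set, we may integrate out $\bD$ using Lemma~\ref{lem:exp}. Conditionally on $\cU$, the posterior of $(\bt,r_B,r_\Omega)$ then has $\pi_*$-density proportional to
\begin{equation}\label{eq:sandwich}
\exp\{Q(\bt)+O(n^{-c})(1+R_n^2+[\bt])\},\qquad Q(\bt)=\langle\bZ+\bb,\bt\rangle-\tfrac12|\bt|^2,
\end{equation}
on the second factor of $\cU$. That factor contains $\{[\bt]\le M_n\}$, because $M_n=o(n\epsilon_n^2)$.

Within each family, split $\bt$ into free coordinates, \emph{mixed blocks} and a \emph{core}. The mixed blocks are $\sqrt n(\Gamma_{jk})_{k\le q_0}$ for $j>p_0$ and $\sqrt n(A_{kl})_{k\le q_0}$ for $l>q_0$. There are $O(N_F/q)$ of them, and on each the map $\bt\mapsto\bm\xi$ is a fixed linear bijection. The core consists of the boundedly many remaining coordinates, and there the map is a fixed linear surjection. We normalise $\pi_*$ so that $r_F\sim\varpi_F$, the $\xi_j$ are independent with density $h_{r_F}$ given $r_F$, and the kernel of the core map carries Lebesgue measure.

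By symmetry of $\pi_*$ in $\bt$, then restriction to $r_F\le n^{-5}$ and \eqref{eq:hyper},
\begin{equation}\label{eq:lower}
\int e^Q\,d\pi_*\ge\int e^{-|\bt|^2/2}\,d\pi_*\ge n^{-C}.
\end{equation}

\emph{Step 2: an exponential moment.} Let $\delta=(\log n)^{-6}$. We claim that for a small $c_1>0$ and each family, integrating over that family's variables only,
\begin{equation}\label{eq:moment}
\int\exp\Big\{\langle\bZ,\bt\rangle-\tfrac12|\bt|^2+2\delta[\bt]+\frac{c_1N_F(r_F\wedge1)}{\log n}\Big\}\,d\pi_*=O_P(1).
\end{equation}
Given $r_F$, the integral factorises. The core factor is $O_P(1)$ uniformly in $r_F$, since its integrand is at most $O_P(1)e^{-|\bt|^2/4}$. For the other factors, take the expectation over $\bZ$ on the event that their $|Z_j|$ are at most $\log n$. A coordinate with value $t$ contributes
\[
e^{2\delta(|t|+t^2)}P\{|\mathcal N(t,1)|\le\log n\}\le1+\frac{C(|t|\wedge1)}{\log^4n}-\frac12\,1\{|t|\ge2\log n\}.
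\]
By Lemma~\ref{lem:prior}(b) and scaling, for all $r$,
\[
E(|\xi|\wedge1)\le C\{(r\wedge1)+n^{-3}\}\log^2n,\qquad P(|\xi|\ge2\log n)\ge c(r\wedge1)/\log n .
\]
So a mixed block integrates to at most $1+C\{(r_F\wedge1)+n^{-3}\}/\log^2n$. A free coordinate integrates to at most the same quantity minus $c(r_F\wedge1)/\log n$. The product is at most $C\exp\{-c_1N_F(r_F\wedge1)/\log n\}$. Integrating over $\varpi_F$ and applying Markov's inequality gives \eqref{eq:moment}.

\emph{Step 3: conclusion.} We have $\langle\bb,\bt\rangle\le R_n^2/(4\delta)+\delta|\bt|^2$. Outside $\cK$,
\[
\tfrac12\delta[\bt]+\sum_Fc_1N_F(r_F\wedge1)/\log n\ge\tfrac12\delta M_n .
\]
Since $\delta M_n\gg R_n^2/\delta+\log n$, \eqref{eq:lower} and \eqref{eq:moment} give, with high probability,
\[
\int_{\cK^c}e^{Q+\delta[\bt]/2}\,d\pi_*\le e^{-\delta M_n/4}\int e^Q\,d\pi_* .
\]
Thus $\Pi^*(\cK^c)=o_P(1)$. On $\cK$ the error in \eqref{eq:sandwich} is $O(n^{-c}M_n)=o(\delta M_n)$, so also $\Pi(\cK^c\mid\cU)=o_P(1)$. Comparing the two densities on $\cK$, decreasing $c$, and using Lemma~\ref{lem:loc} proves the theorem. \hfill$\square$

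\section{Proof of Theorem~\ref{thm:gumbel}}

The two families are independent under $\Pi^*$. Fix one, drop its subscript, and put
\[
T=\sqrt{2\log N},\qquad J=2N/T,\qquad V_j=Z_j+b_j .
\]
Divide its free coordinates into groups: single edges for $\bO$, and columns for $\bB$. Let $b_g$ be the largest $|b_j|$ in group $g$. Call a shift \emph{$\bar b$-regular} if all its coordinates in this family are $O(1)$ and
\[
\max_gb_g\le\bar b,\qquad\sum_gb_g^2\le2\bar b^2,\qquad b_g\le\bar b/\sqrt2\ \text{ for all groups but one}.
\]

\begin{lemma}\label{lem:fine}
Suppose $e^{T\bar b}=O(T^2)$. Uniformly over $\bar b$-regular shifts of contaminations of size at most a given $n^{o(1)}$, twice the smaller sign probability of $\xi_j$ under $\Pi^*$ equals
\[
\{1+(s+1)\psi(V_j)/J\}^{-1}+o_P(1)
\]
for every free entry, and $1+o_P(1)$ for every other null entry.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:red} we may restrict to $r\le n^{o(1)}/N$.

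\emph{Step 1: other null entries.} In a mixed block with observations $\bm V$, the likelihood ratio $e^{|\bm V|^2/2}e^{-|\bt-\bm V|^2/2}$ differs from $1$ by at most $e^{|\bm V|^2/2}(|\bt|\wedge1)$. The same holds in the core once the kernel is integrated out.

With high probability $\max|Z_j|\le C\sqrt{\log n}$. A first-moment bound on this event shows that the sum of $e^{|\bm V|^2/2}$ over the mixed blocks and the core is $O_P(n^{o(1)}N/q)$. By Lemma~\ref{lem:prior}(b), the prior $L^1$ distances of these likelihood ratios from $1$ sum to $O_P(n^{o(1)}/q)$. So these blocks multiply the posterior density of $r$ by $1+o_P(1)$, and their sign probabilities tend to $1/2$.

\emph{Step 2: clean sums.} From now on sums run over free coordinates. Fix $\eta>0$ and define $T_\eta$ by $NP(|Z|>T_\eta)=\eta$. Then $T_\eta\sim T$ and $e^{T_\eta^2/2}\asymp N/(\eta T)$, and $\max|Z_j|\le T_\eta$ with probability at least $1-\eta$. From $E\psi(Z)=0$ and \eqref{eq:psi},
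\[
E[\psi(Z);|Z|\le T_\eta]=-(2+o(1))/T,\qquad E[\bar\psi(Z)^2;|Z|\le T_\eta]\le CN/(\eta T^6).
\]
(The negative drift is the analogue of one found for the horseshoe by \citealp{vdpa}.) Put $\Psi_g=\sum_{j\in g}\bar\psi(Z_j)$. Groups have at most $p=N^{o(1)}$ members, so the inequalities of Chebyshev and Markov give
\begin{equation}\label{eq:sums}
\sum_j\psi(Z_j)=-J(1+o_P(1)),\qquad\sum_j\bar\psi(Z_j)=O_P(N),\qquad\sum_g\Psi_g^2=O_P(J^2/T^4).
\end{equation}

\emph{Step 3: shifted sums.} With high probability $\max|Z_j|\le T$. In a group with $b_g\le\bar b/\sqrt2$ we have $e^{Tb_g}\le CT^{\sqrt2}$. There \eqref{eq:psi} gives $\bar\psi(V_j)\le CT^{\sqrt2}\bar\psi(Z_j)$ and
\[
|\psi(V_j)-\psi(Z_j)|+|\bar\psi(V_j)-\bar\psi(Z_j)|\le CT^{1+\sqrt2}\,b_g\,\bar\psi(Z_j).
\]
Since $T\bar b=O(\log T)$, the Cauchy--Schwarz inequality and \eqref{eq:sums} bound the total of these changes by $O_P(JT^{\sqrt2-2}\log T)=o_P(J)$.

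In the exceptional group, let $j_*$ maximise $|Z_j|$. With probability $1-O(pN^{-1/3})$, no group has two members with $Z_j^2>\frac43\log N$. The other members of the exceptional group then contribute $O(pT^2N^{2/3})=o(J)$. Also $\bar\psi(V_{j_*})\le CT^2\bar\psi(Z_{j_*})=O_P(J)$. Altogether,
\begin{equation}\label{eq:shifted}
\sum_{j\ne j_*}\psi(V_j)=-J(1+o_P(1)),\quad\sum_{j\ne j_*}\bar\psi(V_j)=O_P(N),\quad\sum_{j\ne j_*}\bar\psi(V_j)^2=o_P(J^2).
\end{equation}

\emph{Step 4: the global scale.} Put $v=J\bar r$ and $\gamma=\psi(V_{j_*})/J$, so that $-o(1)\le\gamma=O_P(1)$. In our range $r/\bar r=O(T^{-2})$. The errors in Lemma~\ref{lem:prior}(c) therefore sum to $O_P(\bar rNT^{-2}\log T)=o_P(v)$. By \eqref{eq:shifted},
\[
\prod_{j\ne j_*}f(V_j,r)\le e^{-(1+o_P(1))v},\qquad f(V_{j_*},r)=1+(\gamma+o_P(1))v .
\]
For bounded $v$, the last bound in \eqref{eq:shifted} shows that the product equals $e^{-v}+o_P(1)$ and that each of its factors is $1+o_P(1)$.

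Let $r_0$ be the small solution of $v=1$, and set $x=r/r_0$. Throughout our range $v\ge x/2$, and $v\to x$ for fixed $x$. By \eqref{eq:hyper}, $\varpi(r)/\varpi(r_0)$ tends to $x^s$ and is at most $2x^s(1+|\log x|)^s$. By dominated convergence, the posterior of $x$ is within $o_P(1)$ in total variation of the density
\[
\frac{x^se^{-x}(1+\gamma x)}{s!\,\{1+(s+1)\gamma\}},
\]
where a negative $\gamma$ is replaced by $0$. By Lemma~\ref{lem:prior}(d), twice the smaller sign probability of $t_j$ is the posterior mean of $1/f(V_j,r)$, up to $o(1)$. Here $1/f\le2$. This mean is $\{1+(s+1)\gamma\}^{-1}+o_P(1)$ for $j_*$. For the other $j$ it is $1+o_P(1)$, and $\psi(V_j)/J=o_P(1)$.
\end{proof}

To prove the theorem, take $\bar b=m\kappa/(2\sqrt n)$ for edges and $\bar b=m\kappa L/(2\sqrt{\nu n})$ for coefficients. We first check that every contamination satisfies the three displayed conditions of regularity.

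For edges,
\begin{equation}\label{eq:M}
b_{kl}=-\frac{\kappa}{\sqrt n}M_{kl},\qquad\bm M=\sum_{i>n}\frac{\bu_i\bu_i^\top}{\nu+|\bu_i|^2}\succeq0,\qquad\tr\bm M\le m .
\end{equation}
Hence $|M_{kl}|\le m/2$ and $\sum_{k<l}M_{kl}^2\le m^2/2$. A signed adjacency matrix of two edges has norm at most $\sqrt2$, so $|M_{kl}|+|M_{k'l'}|\le m/\sqrt2$ for distinct edges. For coefficients, $|\bu|/(\nu+|\bu|^2)\le1/(2\sqrt\nu)$ gives $\sum_gb_g^2\le\bar b^2$, which implies all three conditions.

Conversely, any one free coordinate can be shifted by any amount in $(-\bar b,\bar b)$ while all the others stay fixed. Use $m$ copies of $(\bx,\bu)=(\bm0,a(\bm1_k\pm\bm1_l))$ for an edge, or of $(\pm L\bm1_j,a\bm1_k)$ for a coefficient.

Let $\Lambda=e^{T\bar b}/T^2$. The exponent $T\bar b$ is that of $\Lambda_F$ multiplied by $1+O(1/\log q)$. So $\Lambda/\Lambda_F\to1$ along any subsequence on which either is bounded. Passing to subsequences, assume that both tend to $\Lambda_0\in[0,\infty]$.

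Suppose $\Lambda_0<\infty$. Then $mq=o(\sqrt n)$, so every contamination is regular and has size $n^{o(1)}$. Let $Z_{\max}$ be the largest free $|Z_j|$, and let $\mathcal E=2N\{1-\Phi(Z_{\max})\}$, with $\Phi$ the standard normal distribution function. Then $\mathcal E$ converges in law to a standard exponential, and $Z_{\max}=T+O_P(T^{-1}\log T)$. By \eqref{eq:psi} and Mills' ratio, the supremum over contaminations of $\max_j\psi(V_j)/J$ is
\[
\psi(Z_{\max}+\bar b)/J=(1+o_P(1))\,\Lambda/\mathcal E .
\]
By Theorem~\ref{thm:red} and Lemmas~\ref{lem:loc} and \ref{lem:fine}, outside an event of vanishing probability a selection error can be produced exactly when $(s+1)\Lambda_0/\mathcal E>(1-\alpha)/\alpha$. This gives the formula.

If $\Lambda_0=\infty$, fix $K$ and shift only the coordinate attaining $Z_{\max}$, away from zero, by $T^{-1}\log(KT^2)$. The same argument produces an error with limiting probability $1-\exp\{-\alpha(s+1)K/(1-\alpha)\}$. Let $K\to\infty$. \hfill$\square$

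\section{Proof of Theorem~\ref{thm:small}}

Under $\Pi^*$ the density of $r$ is proportional to $\varpi(r)\cL(r)$, where $\cL$ is the integrated likelihood of the family. Integrate out the core kernel and apply Lemma~\ref{lem:prior}(e) to one $\xi_j$ at a time. For small $r$ this gives
\begin{equation}\label{eq:mono}
\cL(r')\le\exp\{CNr\log^2(1/r)\}\,\cL(r),\qquad r'\le r .
\end{equation}
The inequality remains true if some free coordinates are omitted from $\cL$.

Fix $\eta'\in(0,1)$. Compare $r'\le N^{-1-\eta'}$ with $r\in[N^{-1-\eta'/2},2N^{-1-\eta'/2}]$, using \eqref{eq:hyper} and \eqref{eq:mono}. This gives $\Pi^*(r\le N^{-1-\eta'})\le CN^{-\eta'/2}$. For contaminations of size $n^{o(1)}$, Theorem~\ref{thm:red} also confines $r$ below $N^{-1+o(1)}$.

Between these bounds, Lemma~\ref{lem:prior}(c) gives $f(y,r)\to1$ if $|y|\le(1-\eta')T$, and $f(y,r)\to\infty$ if $|y|\ge(1+\eta')T$. Now apply Lemma~\ref{lem:prior}(d) and Theorem~\ref{thm:red}. With high probability, for all such contaminations and all free $j$,
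\begin{equation}\label{eq:rule}
|V_j|\ge(1+\eta')T\ \Rightarrow\ j\text{ is selected},\qquad
|V_j|\le(1-\eta')T\ \Rightarrow\ j\text{ is not selected}.
\end{equation}
The target is deterministic and has $n^{o(1)}$ entries, so $\max|Z_j|=o_P(T)$ over it.

In case (a), $T\sim2\sqrt{\log q}$ and $\mathfrak c(G)=n^{o(1)}$. Above the threshold, let $(z_k)$ attain $\mathfrak c(G)$, and take $\bx=\bm0$ and $u_k=a\{z_k/\mathfrak c(G)\}^{1/2}$. Choose $a$ so that
\[
\frac{m\kappa}{\sqrt n}\,\frac{a^2}{\nu+a^2}=(1+\eta/2)\,T\,\mathfrak c(G).
\]
Then $|\bu|=a=O(1)$, the size is $n^{o(1)}$, and $|b_{kl}|\ge(1+\eta/2)T$ on $G$. By \eqref{eq:rule}, all edges of $G$ are selected.

Below the threshold every contamination has size $n^{o(1)}$. If all edges of $G$ are selected, \eqref{eq:rule} and \eqref{eq:M} give $\kappa\sqrt{M_{kk}M_{ll}/n}\ge(1-2\eta')T$ on $G$. So the numbers $\kappa M_{kk}/\{(1-2\eta')T\sqrt n\}$ are feasible in the definition of $\mathfrak c(G)$. It follows that $m\kappa\ge(1-2\eta')\mathfrak c(G)T\sqrt n$, which is false for small $\eta'$.

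In case (b), $T\sim\sqrt{2\log q}$. The largest shift of the target is $m\kappa L/(2\sqrt{\nu n})\sim Tmq/\Theta_n$. Every smaller shift is attained by copies of $(L\bm1_j,a\bm1_k)$ with $a\le\sqrt\nu$. Both assertions follow from \eqref{eq:rule} as before. \hfill$\square$

\section{Proof of Theorem~\ref{thm:clique}}

Write $k=k_n$, $\varrho=k/q\le n^{-c_0}$ and $T_*=2\sqrt{\log(1/\varrho)}$, so that $e^{-T_*^2/2}=\varrho^2$. Every contamination has size at most $kn^{o(1)}$. In Theorem~\ref{thm:red} we may therefore take $n^{-c}M_n=o(k^2)$, and then $r=r_\Omega\le\varrho^2n^{o(1)}$ on $\cK$. For any fixed $c'>0$ it follows that
\begin{equation}\label{eq:transfer}
\Pi^*(E\cap\cK)\le Ce^{-c'k^2}\quad\Longrightarrow\quad\Pi(E)=o_P(1).
\end{equation}
Fix a small $\eta>0$. Only $o_P(k^2)$ edges of the clique have $|Z_j|>\eta T_*/2$.

\emph{Upper bound.} By \eqref{eq:M}, the squared edge shifts sum to at most $(m\kappa)^2/(2n)\sim\lambda^2T_*^2\binom k2$. So at most a fraction $\lambda^2/(1-2\eta)^2+o_P(1)$ of the clique has $|V_j|>(1-\eta)T_*$.

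Suppose that a set $S$ of at least $\eta k^2$ of the other edges is selected, with favoured signs $\sigma_j$. Then $\bar\sigma=|S|^{-1}\sum_{j\in S}\sigma_j\operatorname{sign}(t_j)$ has $\Pi$-mean above $1-\alpha$. Under $\Pi^*$, given $r\le\varrho^2n^{o(1)}$, these signs are independent with means $o(1)$, by Lemma~\ref{lem:prior}(c,d). Hoeffding's inequality and \eqref{eq:transfer} give $\Pi\{\bar\sigma>(1-\alpha)/2\}=o_P(1)$, a contradiction. Letting $\eta\to0$ gives the upper bound.

\emph{Lower bound.} Choose $k'=\lfloor k(\lambda\wedge1)/(1+2\eta)\rfloor$ vertices of the clique. Use $m$ copies of a row with $\bx=\bm0$ and with $\bu$ constant on these vertices and zero elsewhere. By \eqref{eq:shift}, its length can be chosen so that every edge among them has shift $-(1+\eta)T_*$. The set $S$ of these edges with $V_j\le-(1+\eta/2)T_*$ has $(1-o_P(1))\binom{k'}2$ members.

Put $r_-=\varrho^{2+\eta}$ and $r_+=\varrho^{2+\eta/2}$. For $j\in S$ we have $r_-\bar\psi(V_j)\to\infty$. So for $r'\le r_-$ and $r\in[r_+,2r_+]$, Lemma~\ref{lem:prior}(c) gives
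\[
f(V_j,r')\le Cr_-\bar\psi(V_j)\log n\le\tfrac12f(V_j,r).
\]
Apply \eqref{eq:mono} to the remaining coordinates, noting that $Nr_+\log^2n=o(k^2)$. With \eqref{eq:hyper} this yields $\Pi^*(r\le r_-)\le C2^{-|S|}e^{o(k^2)}$.

Given $r\in(r_-,\varrho^2n^{o(1)}]$, the $t_j$ with $j\in S$ are independent, and each is positive with probability $o(1)$ by Lemma~\ref{lem:prior}(c,d). By Hoeffding's inequality and \eqref{eq:transfer}, the fraction of them that are positive tends to zero under $\Pi$. Hence $|S|^{-1}\sum_{j\in S}\Pi(t_j>0)=o_P(1)$, and all but $o_P(k^2)$ members of $S$ are selected. Letting $\eta\to0$ sufficiently slowly completes the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gauss}}

The shift of a row is now given by $\langle\bb(\bx,\bu),\bt\rangle=\bx^\top\bGa\bu-\frac12\bu^\top\bA\bu$. We check that Lemmas~\ref{lem:loc} and \ref{lem:exp} hold for rows with $|\bu|\le K$.

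In Lemma~\ref{lem:loc}, the denominator bound holds on the event $\max|g_{ik}|\le\log n$. The likelihood ratio of the added rows is at most $e^{m(qd+K^2)/2}$, and Step~2 is unchanged with $\zeta$ standard normal.

In Lemma~\ref{lem:exp}, a clean row contributes exactly $-\Delta_i/2$ with $w_i=1$. The proof therefore applies with $W_i\equiv1$. The added rows contribute $\langle\bb,\bt\rangle+O(\epsilon_nR_n|\bt|+mp|\bt|^2/n)$.

Appendix~\ref{app:scales} and Lemma~\ref{lem:fine} use nothing else about the likelihood. Every contamination considered has size $O(\sqrt p)$. Its coordinates and $(\sum_gb_g^2)^{1/2}$ are $O(m/\sqrt n)=o(1/T)$, so it is $(1/T)$-regular. By \eqref{eq:sums}, $\max_j|\psi(V_j)|/J=O_P(T^{-2})$. By Lemma~\ref{lem:fine} no null entry is selected, and by Lemma~\ref{lem:loc} every nonnull entry is. \hfill$\square$

\end{document}
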